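\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ad}{{\alpha_{\mathrm{down}}}}
\newcommand{\au}{{\alpha_{\mathrm{up}}}}
\newcommand{\Lac}{L_{\mathrm{ac}}}
\newcommand{\tnd}{\tau_{\mathrm{nd}}}
\newcommand{\pnd}{p_{\mathrm{nd}}}
\newcommand{\clt}{c_{\mathrm{lt}}}
\newcommand{\cas}{c_{\mathrm{assoc}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
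\newtheorem{corollary}{Corollary}

\title{Rank Calibration for Unobserved No-Purchase Choice:\\ A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sales records leave out the customers who buy nothing. Xiong, Talluri and Wang recover the no-purchase probability from a biased external predictor by maximum rank correlation, and their main theorem bounds the finite-sample error when the predictor is nearly monotone. Their argument rests on uniform deviation bounds for U-processes. We give a two-page proof that needs no uniform convergence, symmetrization or VC theory. The accurate parameters form a convex set, so any inaccurate parameter can be traded for an inaccurate vertex of a polytope. Such a vertex depends on few observations, and Hoeffding's lemma applies to the others. We obtain the original rates under the original assumptions, with an explicit sampling constant. One printed constant has to be corrected, by a factor of at most two, and we show that the corrected value is best possible.
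\end{abstract}

\section{Introduction}

A firm that estimates a choice model from transactions sees which product each buyer chose, but not how many visitors left without buying. An external model may predict the missing probability, usually with a bias. \citet{xtw}, henceforth XTW, observe that the true no-purchase logit is a linear index with one known coefficient. A predictor that orders selling situations nearly correctly is then enough to estimate the other coefficients by maximum rank correlation (MRC). Their main result, Theorem~4 of that paper, bounds the estimation error by three terms: sampling noise, the error in the learned product utilities, and the fraction of pairs on which the predictor is unreliable.

The MRC criterion is discontinuous and averages over dependent pairs. The usual response is to show that it is close to its expectation at all parameters simultaneously. That is more than the theorem needs. We only have to exclude maximizers outside a convex neighborhood of the truth, and for this it suffices to examine the vertices of certain polytopes. The proof takes two facts from the literature:
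\begin{itemize}
\item \textbf{Vertices of polytopes.} A bounded polyhedron in $\R^p$ is the convex hull of its vertices. Each vertex is the unique solution of $p$ of the defining constraints taken with equality \citep[Chapter~8]{schrijver}.
\item \textbf{Hoeffding's lemma.} A random variable $g\in[-1,1]$ satisfies $\E e^{\lambda g}\le \exp(\lambda\E g+\lambda^2/2)$ for $\lambda>0$ \citep{hoeffding}.
\end{itemize}

\paragraph{Contributions.}
(i) We prove the error bound (Theorem~\ref{thm:main}) from these two facts; the whole proof is in Appendices~\ref{app:lemma} and~\ref{app:main}. A single application of Markov's inequality replaces both of the uniform bounds used by XTW, one for sampling noise and one for learned utilities. (ii) The proof needs no localization step. It covers every maximizer on the sphere, and the utilities may be learned from the same sample.

(iii) We correct the statement. XTW give the unreliable fraction $\delta_0$ the coefficient $1$. With that coefficient the bound is false, and the smallest valid one is $2(1-\rho_0)\le 2$, where $\rho_0$ is the flip rate (Proposition~\ref{prop:sharp}). This is the coefficient we prove. We also write out two range conditions that XTW leave implicit. Section~\ref{sec:compare} compares the two statements.

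\section{Related Literature}

\subsection{Error Bounds for Rank Estimators}

The MRC estimator is due to \citet{han}. Two lines of analysis are relevant here.
\begin{itemize}
\item \emph{Decomposition methods} split the criterion into an empirical process and a degenerate U-process. This gives asymptotic normality \citep{sherman}, rates in growing dimension \citep{fan}, and finite-sample bounds for rank prediction \citep{shin}.
\item \emph{Reduction to independent pairs} writes a U-statistic as an average over permutations of sums of independent terms \citep{hoeffding}. \citet[Section~3]{clv} follow this with symmetrization, the bounded differences inequality, and a VC bound on Rademacher averages. This is the simplest earlier route we know to the uniform bounds that XTW need. With the sharp VC bound it also avoids the factor $\log(n/d)$, which XTW's theorem has and we keep.
\end{itemize}
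We use the permutation average and none of the steps that follow it. From XTW we borrow two observations, both proved again below: a wrong index misorders a rectangle of pair differences (their Proposition~1), and utility errors matter only in a thin slab (their Proposition~2).

\subsection{Solutions Determined by Few Observations}

Conditioning on the few observations that determine a solution is the idea of sample compression \citep{lw} and of scenario optimization \citep{cg}. The closest argument to ours is that of \citet[Section~4.5]{dgl}, who analyze the best linear classifier among the hyperplanes through $d$ data points in this way. There the estimator is itself built from few observations. An arbitrary MRC maximizer is not, and it is computed from all pairs with perturbed regressors. Our addition is to replace it, separately for each pairing of the sample, by a vertex that is still inaccurate and depends only on unperturbed data.

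\section{Problem Setup}

\paragraph{Choice model.}
In context $X$, a customer offered the assortment $\cS$ picks $i\in\cS\cup\{0\}$ with probability proportional to $e^{u_i(X)}$. Option $0$ is no purchase, and $u_0(X)=\gamma^{*\top}z(X)$ for known features $z(X)\in\R^d$. Put $s=\log\sum_{i\in\cS}e^{u_i(X)}$ and $p=d+1$. The no-purchase probability $p_0$ has odds $e^{u_0-s}$, so
\[
\eta:=\logit p_0=\theta^{*\top}W,\qquad W:=(z,s)\in\R^p,\qquad \theta^*:=(\gamma^*,-1).
\]

\paragraph{Data and estimator.}
Let $Y$ be the logit reported by the predictor, and let $(y_k,W_k)$, $1\le k\le n$, be i.i.d.\ copies of $(Y,W)$. The firm sees $y_k$ and $w_k=(z_k,\hat s_k)$, where $\hat s_k$ is computed from learned utilities. The $\hat s_k$ may depend on the sample in any way, and $\tau_s:=\max_k|\hat s_k-s_k|$. MRC calibration takes any unit vector $\hat\theta=(\hat\theta_z,\hat\theta_s)$ maximizing
\[
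\widehat{\mathrm{RC}}_n(\theta)=\binom n2^{-1}\sum_{k<\ell}\One\big\{(y_k-y_\ell)\,\theta^\top(w_k-w_\ell)>0\big\},
\]
and reports $\hat\gamma=-\hat\theta_z/\hat\theta_s$ and $\hat p_0=\operatorname{logistic}(\hat\gamma^\top z-\hat s)$. We measure the error of $\theta=(\theta_z,\theta_s)$ by
\[
\err(\theta):=\|{-\theta_z/\theta_s}-\gamma^*\|_2\ \text{ if }\theta_s<0,\qquad \err(\theta):=\infty\ \text{ if }\theta_s\ge0 .
\]

\section{Key Structural Insight: Reduction to Vertices}

Neither $\widehat{\mathrm{RC}}_n$ nor $\err$ changes under positive scaling, so we may work on the surface of a cube. For $r>0$, the inaccurate parameters are
\[
F_r:=\{\theta\in\R^p:\ \|\theta\|_\infty=1,\ \err(\theta)\ge r\}.
\]
Given $x_1,\dots,x_m\in\R^p$ and $t>0$, consider the list of $m+2p$ equations
\begin{equation}\label{eq:list}
\theta^\top x_i=-t\quad(1\le i\le m),\qquad \theta_j=1,\quad \theta_j=-1\quad(1\le j\le p).
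\end{equation}
Call a set $J$ of $p$ entries of this list \emph{admissible} if these equations have a unique common solution $\theta_J$ and $\theta_J\in F_r$.

\begin{lemma}[Reduction to vertices]\label{lem:vertex}
For every $\theta\in F_r$ there is an admissible $J$ such that $\theta_J^\top x_i\ge -t$ for all $i$ with $\theta^\top x_i\ge -t$.
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. Below, the inequality $\theta^\top x_i\ge -t$ will say that $\theta$ agrees with the predictor on the $i$th pair, up to a tolerance $t$. The lemma trades any inaccurate parameter for one of at most $\binom{m+2p}{p}$ inaccurate candidates without losing a single agreement.

\section{Nearly Monotone Biased Predictor}\label{sec:main}

\subsection{Assumptions}

Let $(Y',W')$ be an independent copy of $(Y,W)$, and write
\[
D:=W-W',\qquad U:=\theta^{*\top}D,\qquad \sigma:=\sign(Y-Y'),\qquad \cO:=\{U\ne0\}.
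\]
The following are Assumptions~5 and~6 of XTW.

\begin{assumption}[Nearly monotone bias]\label{as:mono}
For some $\rho_0\in[0,\frac12)$ and $\delta_0\in[0,1)$ there is an event $\cG\subseteq\cO$, determined by $(W,W')$, with $\Pr(\cG)\ge1-\delta_0$, on which $\Pr(\sigma\ne\sign U\mid W,W')\le\rho_0$.
\end{assumption}

\begin{assumption}[Design regularity]\label{as:design}
For some $\tnd,\pnd,\clt,\Lac,t_0>0$ and $\ad,\au,\cas\in(0,1]$, and all unit vectors $v\in\R^p$:
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\Pr(|v^\top D|\ge\tnd\mid\cO)\ge\pnd$;
\item $\Pr(|U|\le t\mid\cO)\ge\clt\,t^\ad$ for $0<t\le t_0$;
\item $\Pr(|v^\top D|\le t\mid\cO)\le\Lac\,t^\au$ for $0<t\le1$;
\item if $v_p=0$ and $0<t\le t_0$, then $A(v)=\{v^\top D\le-\tnd\}$ and $B(t)=\{0<U\le t\}$ satisfy
\[
\Pr(A(v)\cap B(t)\mid\cO)\ge\cas\Pr(A(v)\mid\cO)\Pr(B(t)\mid\cO).
\]
\end{enumerate}
\end{assumption}

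We use XTW's constants $\kappa$ and $r_0$, and one abbreviation:
\[
\kappa:=\tfrac12\cas\,\pnd\,\clt\,\tnd^\ad,\qquad r_0:=t_0/\tnd,\qquad \beta:=1-2\rho_0 .
\]
Parts (i) and (ii) force $\pnd\le1$ and $\clt t_0^\ad\le1$, so $\kappa r_0^\ad\le\frac12$.

\subsection{Analysis}

The proofs for this section are in Appendix~\ref{app:main}. Fix a radius $r\in(0,r_0]$ and a tolerance $t\in(0,1]$. Define the \emph{gain} of $\theta$ over $\theta^*$ on a pair of observations by
\[
g(\theta):=\One\{\sigma\ne0,\ \sigma\theta^\top D\ge-t\}-\One\{\sigma U>t\}.
\]
The gain settles every comparison that is within $t$ of a tie in favor of $\theta$. This absorbs the error in the learned utilities, which do not appear in $g$.

\begin{proposition}[One pair]\label{prop:mean}
Under Assumptions~\ref{as:mono} and~\ref{as:design}, every $\theta\in F_r$ has $\E g(\theta)\le-\Delta(r,t)$, where
\[
\Delta(r,t):=\beta\kappa r^\ad-2\Lac t^\au-(1+\beta)\delta_0 .
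\]
\end{proposition}

The set $F_r$ includes the parameters far from $\theta^*$ and those with $\theta_s\ge0$, which is why no localization is needed. Lemma~\ref{lem:vertex} turns this bound on a mean into a tail bound for the estimator.

\begin{proposition}[All pairs]\label{prop:tail}
Under Assumptions~\ref{as:mono} and~\ref{as:design}, let $m=\lfloor n/2\rfloor\ge1$ and suppose that $\Delta=\Delta(r,t)>0$. Then
\[
\Pr\big(2\tau_s\le t\text{ and some maximizer has }\err(\hat\theta)\ge r\big)\ \le\ \binom{m+2p}{p}e^{\,p-m\Delta^2/2}.
\]
\end{proposition}

\subsubsection{Finite-sample estimation error}

It remains to choose $r$ and $t$.

\begin{theorem}[Finite-sample estimation error]\label{thm:main}
Under Assumptions~\ref{as:mono} and~\ref{as:design}, let $n\ge\max\{d,2\}$ and $\delta\in(0,1)$, and put
\[
\varepsilon_n:=\sqrt{\frac{d+d\log(n/d)+\log(2/\delta)}{n}},\qquad
\cE:=8\varepsilon_n+2\Lac(2\tau_s)^\au+2(1-\rho_0)\delta_0 .
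\]
With probability at least $1-\delta$, if $2\tau_s\le1$ then both of the following hold for every maximizer $\hat\theta$.
\begin{enumerate}[label=(\roman*)]
\item If $\cE\le(1-2\rho_0)\kappa r_0^\ad$, then $\hat\theta_s<0$ and
\begin{equation}\label{eq:main}
\|\hat\gamma-\gamma^*\|_2\ \le\ \Big(\frac{\cE}{(1-2\rho_0)\kappa}\Big)^{1/\ad}\ \le\ r_0 .
\end{equation}
\item Whatever the size of $\cE$, the first inequality in \eqref{eq:main} holds if $\|\hat\gamma-\gamma^*\|_2\le r_0$.
\end{enumerate}
\end{theorem}

The three terms of $\cE$ account for sampling, utility learning and the predictor. The logistic function is $\frac14$-Lipschitz, so the probability bound of XTW follows at once.

\begin{corollary}[No-purchase probability error]
Whenever the first inequality in \eqref{eq:main} holds, every $(X,\cS)$ satisfies
\[
|\hat p_0-p_0|\le\tfrac14\Big(\|z(X)\|_2\,\big(\cE/(\beta\kappa)\big)^{1/\ad}+|\hat s(X,\cS)-s(X,\cS)|\Big).
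\]
\end{corollary}

\section{Discussion}\label{sec:disc}

\subsection{Comparison with the Original Statement}\label{sec:compare}

Take XTW's unspecified universal constant to be $C_U=4$. Their two feasibility conditions then combine into the hypothesis of part~(i), and their two conclusions are parts (i) and~(ii), except that they print $\delta_0$ in place of $2(1-\rho_0)\delta_0$. In particular their inequalities hold as printed when $\delta_0=0$, and in general once $\kappa$ is halved. The discrepancy arises because their proof treats the probability that a pair is both misordered and in $\cG$ as if it were the probability of misordering given $\cO$. No other proof can remove the factor.

\begin{proposition}[The coefficient of $\delta_0$ is optimal]\label{prop:sharp}
Let $\rho_0\in[0,\frac12)$ and $c<2(1-\rho_0)$. There is a model satisfying Assumptions~\ref{as:mono} and~\ref{as:design}, with $d=\ad=\au=1$, $\tau_s=0$ and $0<2\delta_0<\beta\kappa r_0$, in which every maximizer has
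\[
|\hat\gamma-\gamma^*|>\frac{c\,\delta_0}{(1-2\rho_0)\kappa}
\]
with probability tending to one as $n\to\infty$.
\end{proposition}

The example is in Appendix~\ref{app:disc} and plays no part in the proof of Theorem~\ref{thm:main}.

Two range conditions are implicit in XTW. The first is $n\ge d$, without which the radicand in $\varepsilon_n$ can be negative. The second is $2\tau_s\le1$, which they use when they apply Assumption~\ref{as:design}(iii) at $t=2\tau_s$. It can be dropped if $\Lac\ge\frac14$, because then $2\tau_s>1$ gives $\cE>\frac12$ and both parts are trivial. It cannot be dropped in general. Let $(z,s)$ be uniform on $[0,M]^2$, with $\gamma^*=0$, $Y=-s$ and $\hat s=s+z$. Then $\rho_0=\delta_0=0$, and $\hat\gamma=1$ orders every pair correctly. By scaling, Assumption~\ref{as:design} holds with $\ad=1$, $\au=\frac12$, $\Lac=O(1/M)$, and $\kappa,r_0$ independent of $M$. Since $\tau_s\le M$, we have $\cE\to0$ as $M,n\to\infty$, although the error is $1$.

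\subsection{Linearly Biased Predictor}

XTW also treat the special case $y_k=a^*+b^*\eta_k+e_k$ with $b^*\ne0$. There $\hat\theta$ is the least-squares slope of $y_k$ on $w_k$, and again $\hat\gamma=-\hat\theta_z/\hat\theta_s$. Their bound is a routine regression estimate, which we include for completeness and without a claim of novelty.

\begin{proposition}[Regression calibration]\label{prop:linear}
Suppose that the sample covariance $\Sigma$ of the $w_k$ satisfies $\lambda_{\min}(\Sigma)\ge\lambda_0>0$. Suppose also that, given the $w_k$, the $e_k$ are independent, centered and sub-Gaussian with variance proxy $\nu^2$. Put $\bar\tau=\frac1n\sum_k(\hat s_k-s_k)^2$ and
\[
\zeta:=\frac1{\sqrt{\lambda_0}}\Big(\frac{\nu}{|b^*|}\sqrt{\frac{2p\log(2p/\delta)}{n}}+\sqrt{\bar\tau}\Big).
\]
With probability at least $1-\delta$, if $\zeta\le\frac12$ then $\|\hat\gamma-\gamma^*\|_2\le2(1+\|\gamma^*\|_2)\zeta$.
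\end{proposition}

If $\|w_k\|_2\le B_w$, then $p\lambda_0\le\operatorname{tr}\Sigma\le B_w^2$, so $\sqrt{p/\lambda_0}\le B_w/\lambda_0$. Substituting this gives Theorem~2 of XTW with its constants.

\section{Conclusion}

The error bound for rank calibration says that the estimator lies in a convex set. Such a statement can be checked at vertices, each of which depends on at most $d+1$ pairs. The analysis then consists of one expectation for a single pair and one exponential moment for independent pairs. It also gives the optimal coefficient for the fraction of pairs on which the predictor is unreliable.

\appendix

\section{Proof of Lemma~\ref{lem:vertex}}\label{app:lemma}

\begin{proof}
Take a facet of $[-1,1]^p$ containing $\theta$, and intersect it with those halfspaces $\{\vartheta:\vartheta^\top x_i\ge-t\}$ that contain $\theta$. Then $\theta$ is a convex combination of the vertices of the resulting polytope. The set
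\[
\{\vartheta:\err(\vartheta)<r\}=\{\vartheta:\|\vartheta_z+\vartheta_s\gamma^*\|_2+r\vartheta_s<0\}
\]
is convex and does not contain $\theta$, so it misses some vertex. That vertex lies in $F_r$ and in all the chosen halfspaces, and it is the unique solution of $p$ of the equations \eqref{eq:list}.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:mean}}

\begin{proof}
\textbf{Step 1: Disagreement is likely.}
Let $R=\{U\cdot\theta^\top D\le0\}$. Write $\theta=a\theta^*+bv$, where $a=-\theta_s$, $b\ge0$, and $v$ is a unit vector with $v_p=0$. On $A(v)\cap B(r\tnd)$ we have
\[
\theta^\top D\le aU-b\tnd\le0 .
\]
The last inequality is clear if $a\le0$, and if $a>0$ it follows from $b=a\err(\theta)\ge ar$. So $R$ contains this event and its disjoint mirror image under $D\mapsto-D$. Given $\cO$, the law of $D$ is symmetric. Parts (i), (ii) and (iv) of Assumption~\ref{as:design} therefore give
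\[
\Pr(R\mid\cO)\ \ge\ 2\cas\cdot\frac{\pnd}2\cdot\frac{\clt(r\tnd)^\ad}2\ =\ \kappa r^\ad .
\]
Since $\cG\subseteq\cO$, it follows that $\Pr(R\cap\cG)\ge\Pr(\cG)-\Pr(R^c\mid\cO)\ge\kappa r^\ad-\delta_0$.

\textbf{Step 2: Disagreement is costly.}
We have
\[
g(\theta)\le\One\{|\theta^\top D|\le t\}+\One\{|U|\le t\}+\big[\One\{\sigma\theta^\top D>0\}-\One\{\sigma U>0\}\big].
\]
Both $\theta$ and $\theta^*$ have Euclidean norm at least $1$. By Assumption~\ref{as:design}(iii), each of the first two terms has integral at most $\Lac t^\au$ over $\cG$. The bracket vanishes off $R$. On $R\cap\cG$ it equals $-1$ when $\sigma=\sign U$ and is at most $1$ otherwise, so its mean given $(W,W')$ is at most $-\beta$. Using $g\le1$ off $\cG$, we get
\[
\E g(\theta)\le\delta_0+2\Lac t^\au-\beta\Pr(R\cap\cG)\le-\Delta(r,t).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tail}}

\begin{proof}
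A permutation $\pi$ of the sample gives $m$ independent pairs $(\pi(2i-1),\pi(2i))$. Let $g_i^\pi$ be the gain on the $i$th pair, and in \eqref{eq:list} let $x_i$ be that pair's value of $\sigma D$. Define
\[
Z_\pi:=\sum_{J\text{ admissible}}\exp\Big(\Delta\sum_{i=1}^m g_i^\pi(\theta_J)\Big),\qquad Z:=\frac1{n!}\sum_\pi Z_\pi .
\]

\textbf{Step 1: $Z$ has small mean.}
Fix $\pi$ and $J$, and condition on the $k\le p$ pairs that occur in $J$. They determine whether $J$ is admissible and, if it is, the point $\theta_J\in F_r$. The other $m-k$ gains at $\theta_J$ are then independent, lie in $[-1,1]$, and have means at most $-\Delta$ by Proposition~\ref{prop:mean}. By Hoeffding's lemma and $\Delta\le\frac12$, the term of $J$ has mean at most
\[
e^{k\Delta}\,e^{-(m-k)\Delta^2/2}\le e^{\,p-m\Delta^2/2}.
\]
Hence $\E Z\le\binom{m+2p}{p}e^{\,p-m\Delta^2/2}$.

\textbf{Step 2: An inaccurate maximizer forces $Z\ge1$.}
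Suppose that $2\tau_s\le t$ and that a maximizer has $\err(\hat\theta)\ge r$. Rescale it so that $\hat\theta\in F_r$. The last coordinates of $\hat\theta$ and $\theta^*$ are at most $1$ in absolute value. Replacing $w_k-w_\ell$ by $W_k-W_\ell$ therefore changes its inner product with either vector by at most $t$. So the average gain of $\hat\theta$ over all $\binom n2$ pairs is at least $\widehat{\mathrm{RC}}_n(\hat\theta)-\widehat{\mathrm{RC}}_n(\theta^*)\ge0$.

For each $\pi$, Lemma~\ref{lem:vertex} gives an admissible $J$ with $g_i^\pi(\theta_J)\ge g_i^\pi(\hat\theta)$ for all $i$. Since $e^x\ge1+x$,
\[
Z_\pi\ \ge\ 1+\Delta\sum_{i=1}^m g_i^\pi(\hat\theta).
\]
Every pair occurs equally often as $\pi$ varies, so averaging gives $Z\ge1$. Markov's inequality, $\Pr(Z\ge1)\le\E Z$, finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Both parts follow from the inequality
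\begin{equation}\label{eq:goal}
\beta\kappa\min\{\err(\hat\theta),r_0\}^\ad<\cE .
\end{equation}
We show that the probability that $2\tau_s\le1$ and some maximizer violates \eqref{eq:goal} is at most $\delta$.

\textbf{Step 1: Rounding $\tau_s$.}
Since $\tau_s$ is random, we round it up to a fixed grid. For integers $j\ge1$ define $t_j$ and $r_j$ by
\[
2\Lac t_j^\au=\min\{j/n,\,2\Lac\},\qquad \beta\kappa r_j^\ad=7\varepsilon_n+j/n+(1+\beta)\delta_0 .
\]
Then $t_j\le1$ and $\Delta(r_j,t_j)\ge7\varepsilon_n$. At most $n$ indices have $r_j\le r_0$, because $\kappa r_0^\ad\le\frac12$. Suppose that $2\tau_s\le1$ and \eqref{eq:goal} fails, and take $j=\lfloor2n\Lac(2\tau_s)^\au\rfloor+1$. Then $2\tau_s\le t_j$. Also $\beta\kappa r_j^\ad\le\cE$, since $1/n\le\varepsilon_n$ and $1+\beta=2(1-\rho_0)$. Hence $r_j\le\min\{\err(\hat\theta),r_0\}$. By Proposition~\ref{prop:tail}, the probability in question is at most
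\begin{equation}\label{eq:union}
n\binom{m+2p}{p}e^{p}\,e^{-49m\varepsilon_n^2/2}.
\end{equation}

\textbf{Step 2: Arithmetic.}
Let $H=d+d\log(n/d)$. Then $\log n\le H$ and $p\le2d\le2H$. Since $(m+2p)/p\le en/d$,
\[
\log\binom{m+2p}{p}\le p\log\frac{e(m+2p)}p\le2d\Big(2+\log\frac nd\Big)\le4H .
\]
Finally $m\ge n/3$, so $49m\varepsilon_n^2/2\ge8\big(H+\log(2/\delta)\big)$. Thus \eqref{eq:union} is at most $e^{-H}(\delta/2)^8\le\delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:disc}}\label{app:disc}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Any joint law of $(z,s,Y)$ comes from a choice model: take $X=(z,s,Y)$ and offer two items of utility $s-\log2$. We build a predictor that follows a wrong index on slightly more than half of the near-ties.

\textbf{Step 1: The model.}
We choose, in this order, $f\in(\frac\beta{1+\beta},1)$, a small $\omega>0$, a large $K$, and a small $h>0$. Note that $q:=f+(1-f)\rho_0>\frac12$. Let $C$ be uniform on $\{0,1\}$, let $V$ and $T$ be uniform on $[0,1]$, all independent, and set
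\[
\gamma^*=0,\qquad z=C+\omega V,\qquad \eta=-s=e^{KT}.
\]
The density $\varphi$ of $\eta$ is bounded, and nonincreasing on $[1,\infty)$. Put $Q=\int\varphi^2$ and choose $u$ with $\int_u^\infty\varphi^2=fQ$. Let $\xi=1$ if $\eta\ge u$, and otherwise let $\xi$ be an independent Bernoulli$(\rho_0)$ variable. The predictor is $Y=\eta+hC\xi$. Here $\Pr(\cO)=1$.

\textbf{Step 2: Assumption~\ref{as:mono}.}
A pair with $\eta<\eta'$ has $Y\ge Y'$ only if $\eta'\le\eta+h$, $C\xi=1$ and $C'\xi'=0$. If $\eta<u$, this has conditional probability at most $\rho_0$. So we need only exclude from $\cG$ the event $\{u\le\eta<\eta'\le\eta+h,\ C=1,\ C'=0\}$ and its mirror image; note that $z$ determines $C$. As $\varphi$ is nonincreasing, these have total probability at most $\delta_0:=hfQ/2$.

\textbf{Step 3: Assumption~\ref{as:design}.}
Part (iv) holds with $\cas=1$, because $z$ and $\eta$ are independent. Part (iii) holds with $\au=1$, because $D$ has bounded density and bounded support. The density of $U=\eta-\eta'$ is continuous and equals $Q$ at $0$. So (ii) holds with $\ad=1$, $\clt=2(1-\omega)Q$ and some $t_0$.

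For (i), observe that $K^{-1}\log|U|\to\max\{T,T'\}$ almost surely as $K\to\infty$. The limit is positive and has a continuous law. Hence, for $K$ large and every unit $v=(v_1,v_2)$, the event $\{|U|<1\}\cup\{\omega<|v_2U|<3\}$ has probability at most $\omega$. Suppose that it does not occur and that $C\ne C'$, so that $1-\omega\le|z-z'|\le1+\omega$. If $|v_2U|\ge3$, then $|v^\top D|\ge1$. If $|v_2U|\le\omega$, then $|v_2|\le\omega$ and $|v^\top D|\ge(1-\omega)^2-\omega$. So (i) holds with $\tnd=1-3\omega$ and $\pnd=\frac12-\omega$. Thus $\kappa\ge(1-6\omega)Q/2$, and neither $\kappa$ nor $r_0$ depends on $h$.

\textbf{Step 4: The population criterion.}
Let $|x|\le1$. Up to null events, $\theta=(hx,-1)$ disagrees with the predictor exactly when $\eta'-\eta$ lies between $h(C\xi-C'\xi')$ and $hx(z-z')$. Such pairs with $\eta,\eta'$ on opposite sides of $u$ have probability $O(h^2)$. The pairs above $u$ and the pairs below $u$ contribute continuous densities for $\eta'-\eta$, with values $fQ$ and $(1-f)Q$ at $0$. As $h\to0$, the probability of disagreement is therefore $hQ(\ell(x)+o(1))$, uniformly in $x$, where
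\[
\ell(x)=\E\big|C\bar\xi-C'\bar\xi'-x(z-z')\big| .
\]
Here $(\bar\xi,\bar\xi')$ is independent of $(z,z')$. It equals $(1,1)$ with probability $f$, and otherwise consists of two independent Bernoulli$(\rho_0)$ variables. Replacing $z-z'$ by $C-C'$ changes $\ell$ by at most $\omega$ and turns it into a constant plus $\frac12\big(q|1-x|+(1-q)|x|\big)$. So for $|x|\le1-\sqrt\omega$ and $\omega$ small,
\[
\ell(x)-\ell(1)\ge(q-\tfrac12)\sqrt\omega-2\omega>0 .
\]
Fix $h$ so small that $2\delta_0<\beta\kappa r_0$ and the expected criterion at $x=1$ exceeds its supremum over $|x|\le1-\sqrt\omega$.

\textbf{Step 5: The estimator.}
Splitting the pairs by the sign of $\sigma(z-z')$ writes $\widehat{\mathrm{RC}}_n(hx,-1)$ as a sum of two U-statistics, each monotone in $x$ with continuous mean. Each converges in probability at every $x$, and hence uniformly on $[-1,1]$ by monotonicity. So with probability tending to one, every maximizer has $\err(\hat\theta)>(1-\sqrt\omega)h$, and also $\hat\theta_s<0$ by Theorem~\ref{thm:main}. Then
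\[
\frac{\beta\kappa\,|\hat\gamma-\gamma^*|}{\delta_0}\ \ge\ \frac\beta f\,(1-6\omega)(1-\sqrt\omega).
\]
The right side exceeds $c$ when $f$ is close to $\beta/(1+\beta)$ and $\omega$ is small, since $c<1+\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Let $A$ be the matrix whose rows are the centered $w_k$. Then $A^+=(A^\top A)^{-1}A^\top$ annihilates constant vectors and has operator norm at most $(n\lambda_0)^{-1/2}$. Since $\eta_k=\theta^{*\top}w_k+\hat s_k-s_k$,
\[
v:=\hat\theta/b^*-\theta^*=A^+e/b^*+A^+(\hat s-s).
\]
Given the $w_k$, each coordinate of $A^+e$ is sub-Gaussian with variance proxy $\nu^2/(n\lambda_0)$. A union bound over the $p$ coordinates gives $\|v\|_2\le\zeta$ with probability at least $1-\delta$. The claim follows from $\hat\gamma-\gamma^*=(v_z+v_s\gamma^*)/(1-v_s)$.
\end{proof}

\end{document}
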